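\documentclass[10pt]{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\Cn}{\mathrm{Cn}}

\title{Non-characterizability of safe contraction: \\ an application of circuit complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe contraction, introduced by Alchourr\'on and Makinson in 1985, is one of the classical constructions of belief change.
It is shown that no finite set of postulates characterizes safe contraction, or the corresponding revision, over all finite propositional languages.
Here postulates may quantify over formulas in any first-order pattern, and may use arbitrary side conditions that do not depend on the operator.
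A class of safe contractions defined by any combination of the four standard conditions on hierarchies is characterizable iff the conditions
include continuing up or continuing down. The proof translates postulates into constant-depth circuits.
It is also shown that recognizing safe contractions from their tables is NP-complete, and that for first-order postulates without side conditions
non-characterizability holds over a countably infinite language as well.
\end{abstract}

\section{Introduction}

A construction of belief change is usually considered to be understood when it has a representation theorem, that is, a list of postulates
satisfied by exactly the operators it produces. Partial meet contraction received such a theorem in the paper that introduced it \cite{AGM}.
In the same year Alchourr\'on and Makinson proposed another construction, \emph{safe contraction} \cite{AM85}.
Beliefs are compared by an acyclic relation, called a hierarchy. A belief is safe if it is never a weakest member of a minimal set of beliefs
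implying the formula to be given up, and the result of the contraction is what follows from the safe beliefs.
\emph{Which postulates characterize this construction?}

Four additional conditions on hierarchies are standard: transitivity, virtual connectivity, continuing up and continuing down.
The main classical results are the following (see \cite{H99, RH} for surveys).

\begin{theorem} \cite{AM85, AM86, R92} \label{th:old}

\emph{a)} Every safe contraction of a belief set satisfies the six basic AGM postulates.

\emph{b)} A contraction of a belief set satisfies all eight AGM postulates iff it is the safe contraction of a virtually connected hierarchy
that continues up and down.
\end{theorem}

Part \emph{b)} deals with the most special hierarchies. At the other end, Hansson \cite{H94} characterized the more general kernel contractions,
where the hierarchy is replaced by an arbitrary incision function. We know of no characterization of safe contraction itself.

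\begin{problem} \label{pr:safe}
Let ${\cal C}$ be a subset, possibly empty, of the four standard conditions. Do finitely many postulates characterize the safe contractions
of the hierarchies satisfying ${\cal C}$?
\end{problem}

A negative answer needs a definition of a postulate. Tur\'an and Yaggie \cite{TY14} gave one for finite propositional languages, and used finite
model theory to construct a class of revision operators with no characterization. They asked for natural examples, and for frameworks giving
other types of non-characterizability. Further examples are given in \cite{TY15, YT16}.
Earlier, Schlechta \cite{S04} and Ben-Naim \cite{BN} proved related results for distance operators, and Ben-Naim allowed arbitrary
set-theoretic relations to occur in the conditions.

All these results concern postulates in which the formulas are quantified \emph{universally}. This is a real restriction.
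Familiar postulates such as relevance and core-retainment \cite{H99} contain existential quantifiers, and the class constructed in \cite{TY14}
becomes characterizable when such quantifiers are admitted (Example~\ref{ex:ty}).
As postulates are written in informal mathematical language \cite{FH}, one would like a negative result that depends as little as possible on the
choice of syntax.

In this paper a postulate is any first-order sentence about formulas and the operator. It may also use arbitrary side conditions, referring for instance to
vocabulary, Hamming distance or the number of models, as long as these do not depend on the operator.
As in \cite{TY14}, a characterization is required to work for every finite number of variables.
We solve Problem~\ref{pr:safe} in this framework: \emph{a characterization exists iff ${\cal C}$ contains continuing up or continuing down}.
In particular, safe contraction has no finite characterization. The same holds for the corresponding revision operators.
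The positive half of this statement is elementary and close to the classical results, and the contribution is the negative half.

Side conditions can distinguish any two formulas, so the locality argument of \cite{TY14} is not available.
Instead, postulates are translated into Boolean circuits of constant depth reading the table of the operator. We then show that deciding whether an operator is safe
is at least as hard as multiplying permutations, and apply a lower bound of Beame, Impagliazzo and Pitassi \cite{BIP}.
No complexity-theoretic assumption is used here.

Two further results address other ways of looking for a representation theorem. One could try an infinite scheme, like the loop condition
for distance-based revision \cite{LMS}. We show that, for ${\cal C} = \emptyset$, recognizing safe operators from their full tables is NP-complete.
Thus, unless NP $=$ coNP, no scheme whose violations have efficiently checkable certificates will do.
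One could also give up finite languages. We show that, for first-order postulates without side conditions, the negative result holds over a countably infinite language too.
Whether NP-completeness holds for transitive hierarchies is left open.

\section{Preliminaries}

We use the notation of \cite{TY14}. Except in Theorem~\ref{th:inf} and its proof, formulas are over a finite number $n$ of propositional variables.
The set of truth assignments satisfying $\varphi$ is $|\varphi|$, and $\langle A \rangle$ is a formula whose set of models is $A$.
The size of a set $A$ is $\#A$, and logarithms are binary.
A knowledge base is a formula $K$, and $\Cn(K)$ is the set of its consequences. Throughout,
\[ W = |\neg K| . \]
An \emph{operator} for $K$ assigns a formula $K \circ \varphi$ to every formula $\varphi$, where formulas are taken up to logical equivalence.

\begin{definition} (Hierarchy)
A \emph{syntactic hierarchy} for $K$ is a binary relation $<$ on $\Cn(K)$ with no cycle $\alpha_1 < \ldots < \alpha_r < \alpha_1$, $r \ge 1$.
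It is a \emph{hierarchy} if it is invariant under logical equivalence. Besides transitivity, the \emph{standard conditions} on a hierarchy are
the following, for all $\alpha, \beta, \gamma \in \Cn(K)$:
\begin{enumerate}
\item \emph{virtual connectivity}: if $\alpha < \beta$ then $\alpha < \gamma$ or $\gamma < \beta$,
\item \emph{continuing up}: if $\alpha < \beta$ and $\beta \vdash \gamma$ then $\alpha < \gamma$,
\item \emph{continuing down}: if $\alpha \vdash \beta$ and $\beta < \gamma$ then $\alpha < \gamma$.
\end{enumerate}
\end{definition}

A formula $\alpha \in \Cn(K)$ is determined up to equivalence by its set of countermodels $|\neg \alpha| \subseteq W$.
So a hierarchy can be viewed as an acyclic relation on the subsets of $W$, with larger sets standing for stronger formulas.
It is virtually connected iff there is a function $\rho$, assigning a natural number \emph{level} to each set, such that
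\[ B < A \quad \textrm{iff} \quad \rho(B) > \rho(A). \]
Thus level $0$ is the top. Virtually connected hierarchies are transitive.

\begin{definition} (Safe contraction and safe revision)
Let $<$ be a hierarchy, or a syntactic hierarchy, for $K$.
A \emph{$\varphi$-kernel} is an inclusion-minimal subset of $\Cn(K)$ implying $\varphi$.
A formula $\alpha \in \Cn(K)$ is \emph{safe for $\varphi$} if every $\varphi$-kernel containing $\alpha$ contains some $\beta < \alpha$.
The \emph{safe contraction} $K \div \varphi$ is a formula equivalent to the set of formulas safe for $\varphi$.
The \emph{safe revision} is $K * \varphi = (K \div \neg \varphi) \wedge \varphi$.
\end{definition}

A \emph{choice function} $S$ assigns to every $Y \subseteq W$ a subset $S(Y) \subseteq Y$, which is nonempty if $Y$ is nonempty.
The elements of $Y \setminus S(Y)$ are \emph{rejected in $Y$}. A choice function determines a contraction and a revision operator by
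\begin{equation} \label{eq:choice}
\begin{aligned}
|K \div \varphi| &= \begin{cases} |K| \cup S(|\neg\varphi|) & \textrm{if } K \vdash \varphi, \\ |K| & \textrm{otherwise,} \end{cases} \\
|K * \varphi| &= \begin{cases} S(|\varphi|) & \textrm{if } K \vdash \neg\varphi, \\ |K \wedge \varphi| & \textrm{otherwise.} \end{cases}
\end{aligned}
\end{equation}
These are the operators satisfying the basic AGM postulates, and we call them \emph{basic}. Either operator determines $S$.

Safe operators are basic, also for syntactic hierarchies. Indeed, if $K \not\vdash \varphi$ then there are no $\varphi$-kernels.
If $K \vdash \varphi$ then $\varphi \rightarrow K$ is in no $\varphi$-kernel and so it is safe.
If $\varphi$ is not a tautology then the safe formulas do not imply it, as every $\varphi$-kernel has a $<$-minimal member.

All results hold for both contraction and revision, with the same proofs. The reader may fix either one as the meaning of $\circ$.

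\section{Postulates}

Consider the recovery postulate and the relevance postulate. As a belief set over a finite language is given by a single formula, they can be written as
\[ \forall \varphi \, [(K \div \varphi) \wedge \varphi \vdash K] \]
and
\begin{multline*}
\forall \varphi, \psi \, [\textrm{if } K \vdash \psi \textrm{ and } K \div \varphi \not\vdash \psi \textrm{ then} \\
\exists \chi \, (K \vdash \chi \vdash K \div \varphi \textrm{ and } \chi \not\vdash \varphi \textrm{ and } \chi \wedge \psi \vdash \varphi)].
\end{multline*}
These are first-order sentences with variables ranging over formulas. Besides the operator they mention notions, here $\wedge$ and $\vdash$,
whose meaning is fixed before the operator is given. We place no restriction on such notions.

\begin{definition} (Postulate) \label{def:post}
A \emph{postulate} is a first-order sentence with equality, a constant $K$, a unary function symbol for $\varphi \mapsto K \circ \varphi$,
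and further function and predicate symbols, called \emph{side conditions}.
It comes with an arbitrary interpretation of the side conditions for every $n$ and $K$.

An operator for $K$ \emph{satisfies} the postulate if the sentence is true when its variables range over the formulas in $n$ variables, up to logical equivalence.
\end{definition}

The interpretations need not be computable, and those for different $n$ and $K$ need not be related.
Truth assignments can be represented by formulas with a single model, so the postulates of \cite{TY14} are a special case.
What is excluded is quantification over relations on formulas, or over sequences of formulas of unbounded length.
Some such restriction is necessary, as otherwise the definition of safe contraction would be a postulate.

\section{Characterizability}

\begin{definition} (${\cal C}$-safe operator)
Let ${\cal C}$ be a set of standard conditions. An operator for $K$, and its choice function, are \emph{${\cal C}$-safe} if the operator is
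obtained from a hierarchy satisfying ${\cal C}$. We say \emph{safe} if ${\cal C}$ is empty, and \emph{ranked-safe} if ${\cal C}$ consists of virtual connectivity.
\end{definition}

\begin{definition} (Characterizability)
A class of operators is \emph{characterizable} if there is a finite set of postulates such that, for all $n$ and $K$,
an operator for $K$ belongs to the class iff it satisfies these postulates.
\end{definition}

A finite set of postulates can be replaced by its conjunction.

\begin{example} \label{ex:ty}
The class shown in \cite{TY14} to have no universal characterization consists of the revision operators given by minimization over a faithful partial order
whose comparability graph on $W$ is disconnected. Distinct $v, w$ are incomparable iff $|K * \langle \{v, w\} \rangle| = \{v, w\}$.
So in the present sense the class is characterized by the postulates of \cite{KM} for partial orders, together with the following one:
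some formula splits $W$ into two nonempty parts such that elements of different parts are incomparable.
\end{example}

\section{Non-characterizable classes of safe operators}

The main result says that no postulate separates the ranked-safe operators from the operators that are not safe.

\begin{theorem} \label{th:main}
Every postulate satisfied by all ranked-safe operators is also satisfied by some basic operator which is not obtained from any hierarchy,
or even from any syntactic hierarchy.
\end{theorem}

\begin{corollary} \label{co:dich}
Let ${\cal C}$ be a set of standard conditions. The class of ${\cal C}$-safe operators is characterizable iff ${\cal C}$ contains continuing up or continuing down.
\end{corollary}

If ${\cal C}$ contains neither of the two conditions then every ranked-safe operator is ${\cal C}$-safe, and Theorem~\ref{th:main} applies.
The other direction is Proposition~\ref{pr:pos} below.

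The \emph{table} of an operator lists $|K \circ \varphi|$ for each of the $N = 2^{2^n}$ inequivalent formulas $\varphi$.

\begin{theorem} \label{th:np}
It is NP-complete to decide, given $|K|$ and the table of an operator for $K$, whether the operator is safe.
\end{theorem}

Consider any set of conditions, possibly infinite, such that the failure of the set always has a certificate checkable in time polynomial in the size of the table.
A scheme forbidding cycles of every length in a relation computed from the table in polynomial time is an example.
By Theorem~\ref{th:np}, such a set does not characterize the safe operators unless NP $=$ coNP.

Over a countably infinite set of variables, belief sets are deductively closed sets of formulas, and $K \div \varphi$ is the deductive closure of the safe formulas.
In this setting an \emph{elementary postulate} is a first-order sentence over the Boolean algebra of formulas, with the additional predicates
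$\varphi \in K$ and $\psi \in K \circ \varphi$.

\begin{theorem} \label{th:inf}
Over a countably infinite set of variables, every elementary postulate satisfied by all ranked-safe operators is also satisfied by some operator
which is not obtained from any syntactic hierarchy.
\end{theorem}

The next two sections prepare the proofs, which are given in Sections~\ref{se:main}--\ref{se:inf}.

\section{Rule systems}

We first describe safe contraction in terms of truth assignments.

\begin{definition} (Rule, rule system)
A \emph{rule} is a pair $(A, R)$, where $A \subseteq W$ and $R \subseteq A \times (W \setminus A)$. If $(w, v) \in R$ then $v$ is a \emph{witness} for $w$.
The rule \emph{fires} on $Y \subseteq W$ if every element of $A \cap Y$ has a witness in $Y$.

A \emph{rule system} for a choice function $S$ is a set of rules such that, for all $w \in Y \subseteq W$, the element $w$ is rejected in $Y$ iff
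some rule $(A, R)$ of the system with $w \in A$ fires on $Y$.

We write $(B, R') \sqsubset (A, R)$ if there is a pair $(w, v) \in R$ with $v \in B$ and $w \notin B$.
A rule system is \emph{acyclic} if $\sqsubset$ has no cycle on it.
\end{definition}

A rule fires on each of its own pairs. So for a rule $(A, R)$ of a rule system,
\begin{equation} \label{eq:pair}
\textrm{if } (w, v) \in R \textrm{ then } w \textrm{ is rejected in } \{w, v\}.
\end{equation}

Given a syntactic hierarchy, the \emph{rule of $\alpha \in \Cn(K)$} is $(A, R_\alpha)$, where $A = |\neg\alpha|$ and
$R_\alpha$ consists of the pairs $(w, v) \in A \times (W \setminus A)$ such that
\[ \beta < \alpha \textrm{ for every } \beta \in \Cn(K) \textrm{ which is true at } w \textrm{ and false at } v. \]
For a hierarchy we write $R_A$ for $R_\alpha$. Then the condition says that $B < A$ for every $B \subseteq W$ containing $v$ but not $w$.

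\begin{lemma} \label{lem:wit}
Let $K \vdash \varphi$ and $Y = |\neg\varphi|$. Then $\alpha \in \Cn(K)$ is safe for $\varphi$ iff the rule of $\alpha$ fires on $Y$.
This also holds over infinitely many variables.
\end{lemma}

\emph{Proof} Assume that the rule fires, and let $\Delta$ be a $\varphi$-kernel containing $\alpha$.
By minimality some $w \in Y$ satisfies $\Delta \setminus \{\alpha\}$. Then $w \in A$, so it has a witness $v \in Y \setminus A$.
Some $\beta \in \Delta$ is false at $v$. As $\alpha$ is true at $v$, we have $\beta \ne \alpha$, and so $\beta$ is true at $w$. Hence $\beta < \alpha$.

Now assume that $w \in A \cap Y$ has no witness in $Y$. For each $v \in Y \setminus A$ choose $\beta_v \in \Cn(K)$, true at $w$ and false at $v$,
with $\beta_v \not< \alpha$. These formulas together with $\alpha$ imply $\varphi$, so by compactness they include a $\varphi$-kernel.
The kernel contains $\alpha$, since $w$ satisfies every $\beta_v$ and falsifies $\varphi$. None of its members is below $\alpha$, so $\alpha$ is not safe. $\Box$

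\begin{lemma} \label{lem:rules}
\emph{a)} The choice function obtained from a syntactic hierarchy has an acyclic rule system.

\emph{b)} A choice function is safe iff it has an acyclic rule system containing at most one rule $(A, R)$ for each $A \subseteq W$.
\end{lemma}

\emph{Proof} By Lemma~\ref{lem:wit} the rules of the formulas in $\Cn(K)$ form a rule system. If the rule of $\beta$ is $\sqsubset$ the rule of $\alpha$ then
$\beta < \alpha$, so the system is acyclic. This proves \emph{a)} and one direction of \emph{b)}.

For the other direction, add the rule $(A, \emptyset)$ for each $A$ without a rule. These rules reject nothing and lie on no cycle.
Now $\sqsubset$ can be viewed as a hierarchy. If $(A, R)$ is in the system then $R \subseteq R_A$ by definition.
If $(w, v) \in R_A$ then $B = (A \setminus \{w\}) \cup \{v\}$ is below $A$. The only pair $(w', v') \in A \times (W \setminus A)$ with $v' \in B$ and $w' \notin B$
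is $(w, v)$, so $(w, v) \in R$. Thus the rules of the hierarchy are the given ones, and Lemma~\ref{lem:wit} applies. $\Box$

\begin{example}
Let $W = \{w, v, p\}$, and consider the single rule $(\{w, p\}, \{(w, v)\})$. It rejects $w$ in $\{w, v\}$. It does not fire on $W$, as $p$ has no witness.
So an element that takes part in no comparison can switch a rule off, and a safe choice function need not be given by minimization.
\end{example}

The continuing conditions eliminate this behavior. The next proposition is included to complete Corollary~\ref{co:dich}.
Its virtually connected case is the finite case of Theorem~\ref{th:old}~\emph{b)}; for the other cases compare \cite{AM85, RH}.

\begin{prop} \label{pr:pos}
Let ${\cal C}$ contain continuing up or continuing down. Then $S$ is ${\cal C}$-safe iff $S(Y) = \min_\prec Y$ for a relation $\prec$ on $W$ which is acyclic,
is transitive if ${\cal C}$ contains transitivity, and is the strict part of a total preorder if ${\cal C}$ contains virtual connectivity.
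The class of ${\cal C}$-safe operators is characterizable.
\end{prop}

\emph{Proof} Given a hierarchy satisfying ${\cal C}$, let $v \prec w$ iff $(w, v) \in R_A$ for some $A$. Consider such $w, v, A$.
If the hierarchy continues up then $(w, v) \in R_{\{w\}}$. If it continues down then $\{v\} < A$ implies $B < A$ for every $B$ containing $v$,
so $v$ is a witness for every element of $A$. In both cases $w$ is rejected in every $Y \supseteq \{w, v\}$.
Conversely, an element rejected in $Y$ has a witness in $Y$. Thus $S(Y) = \min_\prec Y$, and $\prec$ is acyclic as $S$ is a choice function.

Let the hierarchy be transitive, and let $u \prec v \prec w$, with $(w, v) \in R_A$ and $(v, u) \in R_{A'}$.
If it continues up then we may take $A = \{w\}$ and $A' = \{v\}$. A set $B$ containing $u$ but not $w$ satisfies $B < A$ if $v \in B$, and $B < A' < A$ otherwise.
If it continues down then $B < A' < A$ for every $B$ containing $u$, and in particular $u \notin A$. In both cases $u \prec w$.

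If the hierarchy has a level function $\rho$ then $B \subseteq A$ implies $\rho(B) \le \rho(A)$, as otherwise a continuing condition gives $B < B$ or $A < A$.
It follows that $v \prec w$ iff $\rho(\{v\}) > \rho(\{w\})$.

In the other direction, given an acyclic $\prec$, let $B < A$ iff $B \ne \emptyset$ and for every $w \in A$ there is $v \in B$ with $v \prec w$.
This relation is acyclic and continues up and down. It is transitive if $\prec$ is. If $\prec$ comes from a total preorder then $<$ compares sets by their
least elements, with $\emptyset$ on top, so it is virtually connected. If $v \prec w$ then $(w, v) \in R_{\{w\}}$, and if $(w, v) \in R_A$ then $\{v\} < A$ and so
$v \prec w$. By the first paragraph the choice function of $<$ is $\min_\prec$.

Finally, by classical results on choice functions (see \cite{M}), $S$ is given by minimization over an acyclic relation iff for all $Y, Y'$
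\[ S(Y \cup Y') \cap Y \subseteq S(Y) \quad \textrm{and} \quad S(Y) \cap S(Y') \subseteq S(Y \cup Y'). \]
The transitive case is obtained by also requiring $S(Y') \subseteq S(Y)$ whenever $S(Y) \subseteq Y' \subseteq Y$,
and the total preorder case by requiring it whenever $Y' \subseteq Y$ meets $S(Y)$.
By (\ref{eq:choice}) these conditions are postulates, and so is being basic. $\Box$

\section{Translation lemma}

Circuits consist of negations and of AND and OR gates of unbounded fan-in. No uniformity is assumed.
A choice function $S$ is given to a circuit by the bits telling whether $w \in S(Y)$, for $w \in Y \subseteq W$.
The following lemma is an instance of the standard translation of first-order logic with built-in relations into circuits \cite{I, L}.

\begin{lemma} \label{lem:tr}
For every postulate $P$ there are constants $c, d$ such that for all $n$ and $K$ there is a circuit of depth at most $d$ and size at most $N^c$, where $N = 2^{2^n}$,
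which accepts a choice function $S$ iff the operator determined by $S$ satisfies $P$.
\end{lemma}

\emph{Proof} Using additional quantified variables, we may assume that the operator occurs only in atomic formulas $K \circ \varphi = \psi$, where $\varphi, \psi$ are variables.
Replace each quantifier by an AND or OR gate over the $N$ values of its variable. An instance of an atomic formula not containing the operator is a constant,
as $n$ and $K$ are fixed. By (\ref{eq:choice}), an instance of $K \circ \varphi = \psi$ is a constant or a conjunction of at most $2^n$ input bits and negated input bits. $\Box$

\medskip

We use the following lower bound, which goes back to work of Ajtai \cite{A}. Quantitatively stronger bounds are stated in \cite[Theorem 1.1 and Section 1.5.1]{Ro}.

\begin{theorem} \cite{BIP} \label{th:bip}
Let $k = k(m) \le \log\log m$ tend to infinity. There are no circuits of constant depth and size polynomial in $m$ which,
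given the matrices of $k$ permutations $\pi_0, \ldots, \pi_{k-1}$ of $\{1, \ldots, m\}$, decide whether $\pi_{k-1}(\ldots \pi_0(1) \ldots) = 1$.
\end{theorem}

\section{Proof of Theorem~\ref{th:main}} \label{se:main}

Let $m \ge 2$, let $k \ge 2$ be even, and let $\pi_0, \ldots, \pi_{k-1}$ be permutations of $\{1, \ldots, m\}$.
Layer indices $i, j$ range over $0, \ldots, k-1$, and $i + 1$ is taken modulo $k$.
A \emph{possible edge} goes from a vertex $(i, x)$ to a vertex $(i+1, y)$, where $1 \le x, y \le m$.
The directed graph $\Gamma$ has the edges from $(i, x)$ to $(i+1, \pi_i(x))$ for all $i \le k - 2$ and all $x$, and the single further edge
from $(k-1, \pi_{k-1}^{-1}(1))$ to $(0, 1)$. Thus
\begin{equation} \label{eq:cyc}
\Gamma \textrm{ has a directed cycle \quad iff \quad} \pi_{k-1}(\ldots \pi_0(1) \ldots) = 1.
\end{equation}

We encode $\Gamma$ by a choice function, in such a way that every edge requires a rule and consecutive edges require rules related by $\sqsubset$.
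The circuits of Lemma~\ref{lem:tr} are exponentially large in $\#W$, so $W$ can only have $O(\log m)$ elements.
For this reason vertices and edges are represented by subsets of $W$.

Let $s = \lceil \log m \rceil$ and $s' = \lceil \log (k m^2) \rceil$. Let $W$ be the disjoint union
\[ W = \{t, u, p, q\} \cup \{v_0, \ldots, v_{k-1}\} \cup \{g_0, \ldots, g_{k-1}\} \cup H_0 \cup H_1 \cup Z, \]
where $\#H_0 = \#H_1 = 2s$ and $\#Z = 2s'$. We write $H_i$ for $H_{i \bmod 2}$. As $k$ is even, $H_i$ and $H_{i+1}$ are disjoint for every $i$.
For each $i$ fix distinct $s$-element sets $G(i, 1), \ldots, G(i, m) \subseteq H_i$. For the possible edges $e$ fix distinct $s'$-element sets $C_e \subseteq Z$.
Let
\[ D = \{(t, u)\} \cup \{(h, v_i) : 0 \le i < k, \ h \in H_i\} \cup \{(g_i, v_j) : j \notin \{i, i+1\}\}. \]
If $(w, v) \in D$ then $v$ is called a \emph{$D$-witness} for $w$. No element both is a $D$-witness and has one.
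None of this depends on the permutations.

Whenever a possible edge $e$ is considered, it goes from $(i, x)$ to $(i+1, y)$, and we write $G = G(i, x)$ and $G' = G(i+1, y)$.

\begin{definition} (The choice function of $\Gamma$) \label{def:sg}
A set $Y \subseteq W$ \emph{activates} $e$ if $Y \cap Z \subseteq C_e$ and at least one of the following holds:
\begin{enumerate}
\item[(a)] $g_i \notin Y$, or $v_j \in Y$ for some $j \notin \{i, i+1\}$,
\item[(b)] $v_{i+1} \notin Y$, and $Y \cap H_{i+1} \subseteq G'$, and ($v_i \in Y$ or $G \not\subseteq Y$).
\end{enumerate}
The choice function $S_\Gamma$ rejects $w \in Y$ iff $w$ has a $D$-witness in $Y$, with one exception:
$t$ is not rejected if $p, q \in Y$ and $Y$ activates no edge of $\Gamma$.
\end{definition}

As $D$-witnesses are never rejected, $S_\Gamma$ is indeed a choice function.
Condition (b) carries the information about the edge. Condition (a) and the elements $p, q$ absorb the additional rejections caused by a virtually connected hierarchy.

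\begin{lemma} \label{lem:no}
If $\Gamma$ has a directed cycle then $S_\Gamma$ has no acyclic rule system.
\end{lemma}

\emph{Proof} Consider a rule system for $S_\Gamma$. By (\ref{eq:pair}), the pairs of all its rules belong to $D$. For an edge $e$ of $\Gamma$ let
\[ Y_e = \{t, u, p, q, g_i, v_i\} \cup G \cup G' \cup C_e. \]
This set activates $e$ by (b). The sets $Y_e \cup \{v_{i+1}\}$ and $Y_e \setminus \{v_i\}$ satisfy neither (a) nor (b) for $e$,
and they activate no other edge since they contain $C_e$. So $t$ is rejected in $Y_e$, but not in these two sets.

Choose a rule $(A_e, R_e)$ with $t \in A_e$ which fires on $Y_e$. The elements of $Y_e$ with a $D$-witness in $Y_e$ are $t$, whose only such witness is $u$,
and the elements of $G$, whose only such witness is $v_i$. Hence $A_e \cap Y_e \subseteq \{t\} \cup G$, and we get the following.
\begin{enumerate}
\item $A_e \cap G' = \emptyset$.
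\item $v_{i+1} \in A_e$. Otherwise the rule would fire on $Y_e \cup \{v_{i+1}\}$.
\item $(h, v_i) \in R_e$ for some $h \in G$. Otherwise $A_e \cap Y_e = \{t\}$, and the rule would fire on $Y_e \setminus \{v_i\}$.
\end{enumerate}
Let $f$ be an edge of $\Gamma$ starting where $e$ ends. By 3 applied to $f$, there is $h' \in G'$ with $(h', v_{i+1}) \in R_f$.
By 1 and 2, $A_e$ contains $v_{i+1}$ but not $h'$. Thus $(A_e, R_e) \sqsubset (A_f, R_f)$, and a cycle of $\Gamma$ gives a cycle of rules. $\Box$

\begin{lemma} \label{lem:yes}
If $\Gamma$ has no directed cycle then $S_\Gamma$ is ranked-safe.
\end{lemma}

\emph{Proof} Let $x_0 = 1$ and $x_{i+1} = \pi_i(x_i)$ for $i \le k - 2$. For $h \in H_i$ and $1 \le x \le m$ put
\[ \tau(h, i) = \begin{cases} k - i & \textrm{if } h \in G(i, x_i), \\ 2k - i & \textrm{otherwise,} \end{cases}
\qquad \lambda(i, x) = \max_{h \in G(i, x)} \tau(h, i). \]
The sets $G(i, x)$ of one layer are distinct and have the same size. So $\lambda(i, x)$ is $k - i$ if $x = x_i$, and it is $2k - i$ otherwise.
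Hence $\lambda$ strictly decreases along the edges leaving the layers $i \le k - 2$.
By (\ref{eq:cyc}) the remaining edge does not start at $(k-1, x_{k-1})$, so along this edge $\lambda$ drops from $k + 1$ to $k$.

Define relations $Q_0 \supseteq Q_1 \supseteq \ldots \supseteq Q_{2k+1}$ by $Q_0 = D$, $Q_{2k+1} = \emptyset$ and
\[ Q_l = \{(t, u)\} \cup \{(h, v_i) : 0 \le i < k, \ h \in H_i, \ \tau(h, i) \ge l\} \qquad (1 \le l \le 2k). \]
A set $B \subseteq W$ is \emph{$l$-closed} if $(w, v) \in Q_l$ and $v \in B$ imply $w \in B$. Levels are assigned as follows.
\begin{enumerate}
\item The level of a set containing $p$ or $q$ is the least $l$ for which it is $l$-closed.
\item The singletons $\{g_i\}$ and $\{h\}$, for $h \in H_0 \cup H_1$, have level $0$.
\item For each edge $e$ of $\Gamma$, the set $B_e = \{t, g_i\} \cup (Z \setminus C_e)$ has level $0$.
\item For each edge $e$ of $\Gamma$ and each $h \in G$, the set
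\[ A_{e,h} = \{t, h, v_{i+1}\} \cup (H_{i+1} \setminus G') \cup (Z \setminus C_e) \]
has level $\lambda(i, x)$.
\item All other sets have level $2k + 1$.
\end{enumerate}
No set is listed twice, so this defines a virtually connected hierarchy.

A set of level $l$ is $l$-closed, and therefore $l'$-closed for all $l' \ge l$. This needs checking only in case 4, where $l = \lambda(i, x) \ge 1$
and the only $D$-witness in the set is $v_{i+1}$. If $(h', v_{i+1}) \in Q_l$ then $h' \in H_{i+1}$ and $\tau(h', i+1) \ge l > \lambda(i+1, y)$.
So $h' \notin G'$, and $h' \in A_{e,h}$ as required.

We claim that for a set $A$ of level $l$
\begin{equation} \label{eq:ra}
R_A = Q_l \cap (A \times (W \setminus A)).
\end{equation}
Let $w \in A$ and $v \notin A$. If $(w, v) \in Q_l$ then a set containing $v$ but not $w$ is not $l$-closed, so it is below $A$. Thus $(w, v) \in R_A$.
If $(w, v) \notin Q_l$ then choose $r \in \{p, q\} \setminus \{w\}$. The set $\{v, r\} \cup \{w' : (w', v) \in Q_l\}$ is $l$-closed, so by case 1 it is not below $A$.
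It contains $v$ but not $w$, so $(w, v) \notin R_A$. This proves (\ref{eq:ra}).

It remains to compare the choice function of the hierarchy with $S_\Gamma$, using Lemma~\ref{lem:wit}. We say that a set fires if its rule does.
By (\ref{eq:ra}), an element rejected in $Y$ has a $D$-witness in $Y$. Conversely, let $w \in Y$ have a $D$-witness in $Y$.
If $w \ne t$ then $\{w\}$ has level $0$ and fires on $Y$. If $w = t$ and some $r \in \{p, q\}$ is not in $Y$ then $\{t, r\}$ has level $0$ and fires on $Y$.

So let $t, u, p, q \in Y$. We have to show that $t$ is rejected iff $Y$ activates an edge of $\Gamma$.
A set containing $t$ and firing on $Y$ contains neither $p$ nor $q$, as these have no witnesses, and its level is not $2k + 1$.
Thus it is one of the sets $B_e$, $A_{e,h}$. It suffices to show, for each edge $e$, that one of these sets fires on $Y$ iff $Y$ activates $e$.

If $Y \cap Z \not\subseteq C_e$ then none of them fires and $e$ is not activated. Assume that $Y \cap Z \subseteq C_e$. Then $B_e$ fires iff (a) holds.
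If (a) fails then $Y$ contains no $v_j$ other than possibly $v_i$ and $v_{i+1}$. In this case, for the rule of $A_{e,h}$, the elements of $H_{i+1} \setminus G'$
have no witness in $Y$, and the only candidate witness for $h$ is $v_i$. Hence $A_{e,h}$ fires iff $v_{i+1} \notin Y$, $Y \cap H_{i+1} \subseteq G'$, and
\[ h \notin Y \quad \textrm{or} \quad (v_i \in Y \textrm{ and } \tau(h, i) \ge \lambda(i, x)). \]
Some $h \in G$ has $\tau(h, i) = \lambda(i, x)$. Therefore some $A_{e,h}$ fires iff (b) holds. $\Box$

\begin{prop} \label{pr:main}
Every postulate satisfied by all ranked-safe operators is satisfied by the operator of some choice function which has no acyclic rule system.
\end{prop}

\emph{Proof} Assume that $P$ is a counterexample. For large $m$ let $k$ be the largest even number not exceeding $\log\log m$. Then $\#W = O(\log m)$.
Let $n$ be least with $2^n > \#W$, identify $W$ with a set of truth assignments, and let $K$ be a formula with $|\neg K| = W$.
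Then $N \le 2^{2 \cdot \#W}$ is polynomial in $m$.

By Lemmas~\ref{lem:no} and~\ref{lem:yes}, the operator of $S_\Gamma$ satisfies $P$ iff $\Gamma$ has no directed cycle.
Whether a possible edge belongs to $\Gamma$ is either constantly false or an entry of one of the permutation matrices.
So by Definition~\ref{def:sg} each bit of $S_\Gamma$ is a constant or a negated disjunction of matrix entries.
Substitute these into the circuit of Lemma~\ref{lem:tr} and negate the output.
By (\ref{eq:cyc}), the resulting circuits of constant depth and polynomial size contradict Theorem~\ref{th:bip}. $\Box$

\medskip

Theorem~\ref{th:main} follows from Proposition~\ref{pr:main} and Lemma~\ref{lem:rules}~\emph{a)}. $\Box$

\section{Proof of Theorem~\ref{th:np}}

For membership in NP, check that the operator is basic, guess a rule for each $A \subseteq W$, and verify the conditions of Lemma~\ref{lem:rules}~\emph{b)}.
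Hardness comes from the requirement that every set has at most one rule.

We reduce from satisfiability of CNF formulas in which every variable has exactly two positive occurrences and one negative occurrence.
This problem is NP-complete (cf.\ \cite{T}): give every occurrence its own variable, connect the copies of each original variable by a cycle of implications,
and complement variables where necessary.

Given such a formula, let $Z$ be the disjoint union of $Z_1$, $Z_2$ and $\{a_1, a_2\}$.
Represent the variables $x$ by distinct nonempty sets $F_x \subseteq Z_1$ of equal size, and the clauses $c$ by distinct nonempty sets $F_c \subseteq Z_2$ of equal size.
This can be done with $\#Z$ logarithmic in the length of the formula. An occurrence of $x$ in $c$ is identified with the set
\[ F_x \cup F_c \cup \{a_j\} \quad \textrm{or} \quad F_x \cup F_c \cup \{a_1, a_2\}, \]
according to whether it is the $j$th positive occurrence of $x$ or the negative one. Let ${\cal O}$ be the family of these sets.

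Let $W$ be the disjoint union of $Z$, $V = \{v_1, v_2\}$ and the set of \emph{targets}
\[ T = \{t_{\rm var}, t_{\rm cl}\} \cup \{t_{r,j} : 0 \le r \le \#Z, \ 0 \le j \le 2\}. \]
For a target $t$ and a nonempty $U \subseteq V$ define an antichain ${\cal F}(t, U)$ of subsets of $Z$ as follows.
\begin{enumerate}
\item ${\cal F}(t_{\rm var}, \{v_j\})$ consists of the sets $F_x \cup \{a_j\}$, and ${\cal F}(t_{\rm var}, V)$ of the sets $F_x$.
\item ${\cal F}(t_{\rm cl}, U)$ consists of the sets $F_c$.
\item ${\cal F}(t_{r,0}, U)$ consists of the $r$-element sets not in ${\cal O}$.
\item For $j = 1, 2$, the family ${\cal F}(t_{r,j}, U)$ consists of all $r$-element sets if $U = \{v_j\}$, and it is empty otherwise.
\end{enumerate}
The choice function $S$ never rejects elements of $V$, and it rejects $z \in Y \cap Z$ iff $Y \cap V \ne \emptyset$.
It rejects a target $t$ in $Y$ iff $Y \cap T = \{t\}$, $Y \cap V \ne \emptyset$, and $Y$ is disjoint from some member of ${\cal F}(t, Y \cap V)$.
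Choose $n$ and $K$ as in Proposition~\ref{pr:main}. As $\#W$ is logarithmic, the table of the operator of $S$ can be computed in polynomial time.
The theorem follows from the next two lemmas.

\begin{lemma}
If the formula is satisfiable then $S$ is safe.
\end{lemma}

\emph{Proof} Fix a satisfying assignment, and take the following rules.
\begin{enumerate}
\item $(\{z\}, \{z\} \times V)$ for every $z \in Z$.
\item $(T \cup \{v_{3-j}\} \cup F, \{(t_{\#F,j}, v_j)\})$ for every $F \subseteq Z$ and $j = 1, 2$.
\item $(T \cup F, \{t_{\#F,0}\} \times V)$ for every $F \subseteq Z$ not in ${\cal O}$.
\item For every clause $c$, with $E$ one true occurrence in $c$, the rule
\[ (T \cup E, \ (\{t_{\rm cl}\} \cup (E \setminus F_c)) \times V). \]
\item For every true variable, with $E$ its negative occurrence, the rule
\[ (T \cup E, \ ((\{t_{\rm var}\} \cup (E \cap Z_2)) \times V) \cup \{(a_1, v_2), (a_2, v_1)\}). \]
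\item For every false variable and $j = 1, 2$, with $E$ its $j$th positive occurrence, the rule
\[ (T \cup E, \ ((E \cap Z_2) \times V) \cup \{(t_{\rm var}, v_j), (a_j, v_{3-j})\}). \]
\end{enumerate}
Clauses use true occurrences and variables use false ones, so no set has two rules.

All pairs belong to $(T \cup Z) \times V$. So the elements of $V$ are not rejected, and by the rules in 1 the elements of $Z$ are rejected as prescribed.
Each of the other rules contains $T$ and gives witnesses to a single target $t$. It can reject a target in $Y$ only if $Y \cap T = \{t\}$ and $U = Y \cap V \ne \emptyset$.
For such $Y$, a rule in 2 fires iff $U = \{v_j\}$ and $Y \cap F = \emptyset$. A rule in 3 fires iff $Y \cap F = \emptyset$, and a rule in 4 iff $Y \cap F_c = \emptyset$.
For a variable $x$, whether true or false, one of its rules fires iff $Y$ is disjoint from $F_x \cup \{a_j\}$ when $U = \{v_j\}$, and iff $Y$ is disjoint from $F_x$ when $U = V$.
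So we have a rule system for $S$.

If $(B, R') \sqsubset (A, R)$ then $B$ meets $V$. So a cycle could only consist of rules in 2. No two of these are related, as their sets contain $T$ and
their pairs start in $T$. By Lemma~\ref{lem:rules}~\emph{b)}, $S$ is safe. $\Box$

\begin{lemma}
If $S$ is safe then the formula is satisfiable.
\end{lemma}

\emph{Proof} Take a rule system for $S$ with at most one rule for each set. By (\ref{eq:pair}) all its pairs belong to $(T \cup Z) \times V$.
A \emph{demand} is a triple $(t, U, F)$ with $F \in {\cal F}(t, U)$. For each demand choose a rule $(A, R)$ with $t \in A$ which fires on
\[ Y = \{t\} \cup U \cup (Z \setminus F). \]
Then $A \cap U = \emptyset$, as elements of $V$ have no witnesses. Adding an element outside $A$ to $Y$ preserves firing.
On the other hand, $t$ is no longer rejected if another target or an element of $F$ is added to $Y$. Hence $A \supseteq T \cup F$.
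For the same reason $v_{3-j} \in A$ if $t = t_{r,j}$ with $j \in \{1, 2\}$.

Demands with different targets $t, t'$ have different rules, as a common rule would fire on $\{t, t'\} \cup (V \setminus A)$.
Demands $(t, U, F)$ and $(t, U, F')$ with $F \ne F'$ also have different rules. A common rule would fire on the union
$\{t\} \cup U \cup (Z \setminus (F \cap F'))$ of the two sets, but $F \cap F'$ includes no member of the antichain ${\cal F}(t, U)$.

Fix $j \in \{1, 2\}$. The targets $t_{r,j}$ have $2^{\#Z}$ demands altogether. Their rules are distinct, so they use up all the sets $T \cup \{v_{3-j}\} \cup E$ with $E \subseteq Z$.
Thus the rule of every demand of $t_{\rm var}$, $t_{\rm cl}$ or $t_{r,0}$ has a set of the form $T \cup E$ with $F \subseteq E \subseteq Z$. Call $E$ the \emph{slot} of the demand.

For $F \subseteq Z$ not in ${\cal O}$ let $b(F) \supseteq F$ be the slot of $(t_{\#F,0}, V, F)$. The map $b$ is injective, and the slots of the demands of $t_{\rm var}$ and $t_{\rm cl}$
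are outside its range. If $E$ is outside the range of $b$ then the sequence $E, b(E), b(b(E)), \ldots$ has no repetitions.
So it stops at a set $E^* \in {\cal O}$, and $E^* \supseteq E$. Different sets outside the range give disjoint sequences, so the map $E \mapsto E^*$ is injective.

Apply this map to the slots of $(t_{\rm cl}, V, F_c)$ and $(t_{\rm var}, \{v_j\}, F_x \cup \{a_j\})$, and call the results $o(c)$ and $o(x, j)$.
Then $o(c)$ is an occurrence in $c$, and $o(x, j)$ is the negative or the $j$th positive occurrence of $x$. Also, $o(c) \ne o(x, j)$ for all $c, x, j$.
Make $x$ false iff its negative occurrence is $o(c)$ for some $c$. If $x$ is false then $o(x, 1)$ and $o(x, 2)$ are its two positive occurrences,
so neither of these is of the form $o(c)$. Hence every $o(c)$ is true. $\Box$

\section{Proof of Theorem~\ref{th:inf}} \label{se:inf}

Let $K$ be a formula in the first $n$ variables, and let $S$ be a choice function on its set $W \subseteq \{0, 1\}^n$ of countermodels.
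Let $\Xi$ be the Cantor space of truth assignments to the remaining variables. Formulas correspond to the clopen sets $X \subseteq \{0, 1\}^n \times \Xi$.
The \emph{fiber} $X_\xi = \{w : (w, \xi) \in X\}$ of such a set is a locally constant function of $\xi$. Define the clopen set $\hat{S}(X)$ by
\[ \hat{S}(X)_\xi = S(X_\xi \cap W). \]
The \emph{lifted operator} of $S$ is the operator for $\Cn(K)$ over the infinite language given by (\ref{eq:choice}), with $\hat{S}$ in place of $S$.

The first lemma is a simple case of the method of Feferman and Vaught \cite{FV}, as applied to Boolean powers.

\begin{lemma} \label{lem:fv}
For every elementary postulate $P$ there is a postulate $P'$ such that, for all $n$, $K$ and $S$, the lifted operator of $S$ satisfies $P$ iff the operator of $S$ satisfies $P'$.
\end{lemma}

\emph{Proof} Let $M$ be the Boolean algebra of subsets of $\{0, 1\}^n$, with a constant for $K$ and the operation $Y \mapsto S(Y \cap W)$.
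Let $\hat{M}$ be the algebra of clopen sets, with a constant for $K$ and the operation $\hat{S}$. By (\ref{eq:choice}), $P$ can be written as a sentence about $\hat{M}$,
and every sentence about $M$ can be written as a postulate.

We show by induction that every first-order formula about $\hat{M}$, with free variables $X^1, \ldots, X^a$, is equivalent to a Boolean combination of statements
``for some $\xi$, the fibers $X^1_\xi, \ldots, X^a_\xi$ satisfy $\theta$ in $M$''. The combination does not depend on $n$, $K$ and $S$. For sentences this gives the lemma.

An equation holds iff it fails in no fiber, and Boolean connectives are immediate. For a quantifier $\exists X$, by passing to disjunctive normal form it suffices to consider the statement that
there is an $X$ for which $\theta_0$ holds in all fibers, and each of $\theta_1, \ldots, \theta_r$ holds in some fiber, where $r \ge 1$.
This implies that $\exists X \theta_0$ holds in all fibers, and each $\exists X (\theta_0 \wedge \theta_j)$ holds in some fiber.
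The converse is also true. Partition $\Xi$ into finitely many nonempty clopen sets on which the fibers of the parameters are constant, and split each into $r$ nonempty clopen parts.
On the $j$th part give $X$ a constant fiber satisfying $\theta_0 \wedge \theta_j$ if there is one, and satisfying $\theta_0$ otherwise. $\Box$

\begin{lemma} \label{lem:up}
If $S$ is ranked-safe then so is its lifted operator.
\end{lemma}

\emph{Proof} Let $\rho$ be a level function for $S$. The levels of $\emptyset$ and $W$ affect no rule, so we may assume that both are $0$.
Give a clopen set $X \subseteq W \times \Xi$ the level $\max_\xi \rho(X_\xi)$. This defines a virtually connected hierarchy.

Consider the rule of a set $X$ of level $l$. The clopen sets $W \times O$ have level $0$, so witnesses always lie in the same fiber.
For $w \in X_\xi$ and $v \in W \setminus X_\xi$, the point $(v, \xi)$ is a witness for $(w, \xi)$ iff $\rho(B) > l$ for every $B \subseteq W$ containing $v$ but not $w$.
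As $l \ge \rho(X_\xi)$, it follows that if $X$ fires on a clopen $Y \subseteq W \times \Xi$ then $X_\xi$ fires on $Y_\xi$ for every $\xi$.
Conversely, let $A \subseteq W$ fire on $Y_\xi$, and let $O$ be a clopen neighborhood of $\xi$ on which the fiber of $Y$ is constant.
Then $A \times O$ has level $\rho(A)$ and fires on $Y$. The set $(W \times \Xi) \setminus Y$ also fires on $Y$.
By Lemma~\ref{lem:wit}, the models of the formulas safe for $\neg\langle Y \rangle$ are exactly $|K| \cup \hat{S}(Y)$. $\Box$

\begin{lemma} \label{lem:down}
If the lifted operator of $S$ is obtained from a syntactic hierarchy then $S$ has an acyclic rule system.
\end{lemma}

\emph{Proof} Let $(A, R_\alpha)$ be the rule of $\alpha$. By Lemma~\ref{lem:wit}, a point of a clopen $Y \subseteq W \times \Xi$ is outside $\hat{S}(Y)$ iff it falsifies some $\alpha$
whose rule fires on $Y$. The relation $R_\alpha$ is closed, as it is obtained from a clopen set by removing the open sets $|\beta| \times |\neg\beta|$ with $\beta \not< \alpha$.
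So for $w, v \in W$ and clopen $U \subseteq \Xi$ the sets
\begin{align*}
E(\alpha, w, v) &= \{\xi : ((w, \xi), (v, \xi)) \in R_\alpha\}, \\
E'(\alpha, w, U) &= \{\xi \notin U : ((w, \xi), y) \in R_\alpha \textrm{ for some } y \in W \times U\}
\end{align*}
are closed, the second one by compactness. The second one has empty interior. Indeed, if it contained a nonempty clopen set $O$ then the rule of $\alpha$ would fire on
\[ Y = (\{w\} \times O) \cup ((W \times U) \setminus A). \]
For $\xi \in O$ this would give $w \notin S(Y_\xi)$, although $Y_\xi = \{w\}$.

There are countably many $\alpha$ and $U$. By the Baire category theorem some $\xi$ lies in no set $E'(\alpha, w, U)$ and on the boundary of no set $E(\alpha, w, v)$.
Fix such a $\xi$. For every $\alpha$ take the rule $(A_\xi, R_\alpha^\xi)$ on $W$, where $R_\alpha^\xi = \{(w, v) : \xi \in E(\alpha, w, v)\}$.

If $S$ rejects $w$ in $Y \subseteq W$ then the rule of some $\alpha$ false at $(w, \xi)$ fires on $Y \times \Xi$.
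By the choice of $\xi$, the witnesses of points in the fiber over $\xi$ lie in the same fiber. So $(A_\xi, R_\alpha^\xi)$ fires on $Y$, and $w \in A_\xi$.
Conversely, let $(A_\xi, R_\alpha^\xi)$ fire on $Y$. Choose a clopen neighborhood $O$ of $\xi$ on which the fiber of $A$ is constant, and which is contained in
each of the finitely many sets $E(\alpha, w, v)$ containing $\xi$. Then the rule of $\alpha$ fires on $Y \times O$, so $S$ rejects the elements of $A_\xi \cap Y$ in $Y$.
Thus we have a rule system for $S$. If the rule taken for $\beta$ is $\sqsubset$ the rule taken for $\alpha$ then $\beta < \alpha$, so the system is acyclic. $\Box$

\medskip

Now let the elementary postulate $P$ be satisfied by all ranked-safe operators over the infinite language.
By Lemmas~\ref{lem:fv} and~\ref{lem:up}, the postulate $P'$ is satisfied by all ranked-safe operators over finite languages.
By Proposition~\ref{pr:main} it is satisfied by the operator of some $S$ with no acyclic rule system.
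The lifted operator of $S$ satisfies $P$, and by Lemma~\ref{lem:down} it is not obtained from any syntactic hierarchy. $\Box$

\begin{thebibliography}{99}

\bibitem{A} M. Ajtai. First-order definability on finite structures. \emph{Annals of Pure and Applied Logic} 45 (1989), 211--225.

\bibitem{AGM} C. E. Alchourr\'on, P. G\"ardenfors, D. Makinson. On the logic of theory change: partial meet contraction and revision functions.
\emph{Journal of Symbolic Logic} 50 (1985), 510--530.

\bibitem{AM85} C. E. Alchourr\'on, D. Makinson. On the logic of theory change: safe contraction. \emph{Studia Logica} 44 (1985), 405--422.

\bibitem{AM86} C. E. Alchourr\'on, D. Makinson. Maps between some different kinds of contraction function: the finite case. \emph{Studia Logica} 45 (1986), 187--198.

\bibitem{BIP} P. Beame, R. Impagliazzo, T. Pitassi. Improved depth lower bounds for small distance connectivity. \emph{Computational Complexity} 7 (1998), 325--345.

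\bibitem{BN} J. Ben-Naim. Lack of finite characterizations for the distance-based revision. \emph{KR 2006}. arXiv:cs/0606082.

\bibitem{FV} S. Feferman, R. L. Vaught. The first order properties of products of algebraic systems. \emph{Fundamenta Mathematicae} 47 (1959), 57--103.

\bibitem{FH} E. Ferm\'e, S. O. Hansson. AGM 25 years. \emph{Journal of Philosophical Logic} 40 (2011), 295--331.

\bibitem{H94} S. O. Hansson. Kernel contraction. \emph{Journal of Symbolic Logic} 59 (1994), 845--859.

\bibitem{H99} S. O. Hansson. \emph{A Textbook of Belief Dynamics}. Kluwer, 1999.

\bibitem{I} N. Immerman. Languages that capture complexity classes. \emph{SIAM Journal on Computing} 16 (1987), 760--778.

\bibitem{KM} H. Katsuno, A. O. Mendelzon. Propositional knowledge base revision and minimal change. \emph{Artificial Intelligence} 52 (1991), 263--294.

\bibitem{LMS} D. Lehmann, M. Magidor, K. Schlechta. Distance semantics for belief revision. \emph{Journal of Symbolic Logic} 66 (2001), 295--317.

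\bibitem{L} L. Libkin. \emph{Elements of Finite Model Theory}. Springer, 2004.

\bibitem{M} H. Moulin. Choice functions over a finite set: a summary. \emph{Social Choice and Welfare} 2 (1985), 147--160.

\bibitem{Ro} B. Rossman. Formula size-depth tradeoffs for iterated sub-permutation matrix multiplication. arXiv:2406.16015, 2024.

\bibitem{R92} H. Rott. On the logic of theory change: more maps between different kinds of contraction function.
In P. G\"ardenfors (ed.), \emph{Belief Revision}. Cambridge University Press, 1992.

\bibitem{RH} H. Rott, S. O. Hansson. Safe contraction revisited. In S. O. Hansson (ed.), \emph{David Makinson on Classical Methods for Non-Classical Problems}. Springer, 2014.

\bibitem{S04} K. Schlechta. \emph{Coherent Systems}. Elsevier, 2004.

\bibitem{T} C. A. Tovey. A simplified NP-complete satisfiability problem. \emph{Discrete Applied Mathematics} 8 (1984), 85--89.

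\bibitem{TY14} Gy. Tur\'an, J. Yaggie. Non-characterizability of belief revision: an application of finite model theory. arXiv:1403.6512, 2014.

\bibitem{TY15} Gy. Tur\'an, J. Yaggie. Characterizability in belief revision. \emph{IJCAI 2015}.

\bibitem{YT16} J. Yaggie, Gy. Tur\'an. Characterizability in Horn belief revision. \emph{JELIA 2016}.

\end{thebibliography}

\end{document}
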